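# Dormant Dummies: Exact Forward Selection without Rotational Invariance at Polylogarithmic Cost in the Number of Null Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The Terminating-Random Experiments (T-Rex) selector calibrates its false discovery rate (FDR) by letting $L$ synthetic null variables, or dummies, compete with the real predictors. Koka, Machkour, Palomar and Muma showed that the selection path can be sampled exactly without forming the dummy matrix. Their theorem requires Gaussian or spherical dummies, and their sampler has cost linear in $L$. For greedy selectors such as least angle regression, the Lasso and orthogonal matching pursuit, we remove both restrictions. Our construction leaves most dummies entirely unsampled, yet reproduces the law of the path for every dummy distribution. For Gaussian and spherical dummies, a path with $K$ steps and $T$ selected dummies involves at most $K(T+1+\log L)$ dummies on average. For standardized i.i.d. dummies with light tails and $n$ observations, the expected dummy-related cost is $nK^2T\operatorname{polylog}(nL)$, even when $\log L$ grows like a power of $n$. Neither delocalization nor absence of ties is assumed. We also show that the Gaussian approximation previously available for such dummies can fail as soon as $L\to\infty$.

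## 1 Introduction

In 1951, von Neumann described how to sample a distribution exactly by rejecting proposals from another. A year later, Chandler (1952) began the study of records: among $L$ independent observations, only about $\log L$ exceed all their predecessors. Together, these two ideas bear on a current problem in high-dimensional variable selection.

Given a response $\mathbf y\in\mathbb R^n$ and a design $\mathbf X\in\mathbb R^{n\times p}$, the T-Rex selector (Machkour et al., 2025) appends $L$ independent dummy columns with law $\Psi$. It runs a forward selector, such as least angle regression (LARS; Efron et al., 2004) or orthogonal matching pursuit (OMP; Pati et al., 1993), until $T$ dummies have entered. Repeating this experiment yields an estimate of the false discovery proportion. Small target levels call for $L\gg p$, and $K$ steps on an explicit dummy matrix cost order $nKL$.

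Koka et al. (2026) replace each dummy by its projections onto the directions that the path has visited. Their main result, Theorem 1, states that these *virtual dummies* give exactly the law of the augmented path when $\Psi$ is Gaussian or uniform on a sphere. All $L$ dummies are still updated at every step. For other standardized i.i.d. dummies, their Theorem 2 gives a Gaussian approximation as $n\to\infty$, with $K,L,p$ fixed and under delocalization and general position assumptions.

Projections are an obstacle to going further. If $\Psi$ has finite support, then for almost every $\mathbf y$ the single number $\langle\mathbf d,\mathbf y\rangle$ identifies the dummy $\mathbf d$. The first round of projections then reveals the whole matrix.

A greedy selector needs much less information. It only asks whether a dummy beats the best candidate found so far, and the answer is positive only at a record. We give the negative answers in bulk, without sampling anything about the dummies concerned. Two difficulties arise. Past negative answers confine a dummy to a polytope whose probability we do not know. Positive answers require exact samples from rare events, in directions that depend on the data. We resolve both.

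### 1.1 Contributions

1. **Exactness for every base law.** Theorem 1 gives finite-sample equivalence with explicit augmentation for arbitrary $\Psi$. It allows discrete laws, ties and variable deletion.
2. **Polylogarithmic cost in $L$.** Theorem 2, our main result, gives the running times in Table 1 for LARS, the Lasso, OMP and score-based selection, uniformly over $(\mathbf X,\mathbf y)$.
3. **A limit to universality.** Koka et al. leave open the extension of their Gaussian approximation to growing $L$. Proposition 1 shows that their remaining assumptions do not suffice, however slowly $L$ diverges.

| Dummy law | Previous exact method | This paper, in expectation |
|---|---|---|
| Gaussian or spherical | $nK^2+K^2L$ (virtual dummies) | $nK^2+K^3(T+\log L)$ |
| Standardized i.i.d., light tails | $nKL$ (explicit matrix) | $nK^2T\operatorname{polylog}(nL)$ |
| Centered, arbitrary independent coordinates | $nKL$ (explicit matrix) | $K^2T\operatorname{poly}(n,\log L)$ |

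*Table 1. Dummy-related running time, up to constants. The conditions for the second row are in Theorem 2(b).*

### 1.2 Related Work

The closest work is Koka et al. (2026), whose projection sampler we reuse in Theorem 2(a). Lu (2021) earlier applied deferred decisions to Gaussian and orthogonal matrices. Mehler et al. (2026) extend spherical virtual dummies to generalized linear and Cox models. Koka and Muma (2026) fit the projection law to the design, as an empirical approximation. Both extensions keep projections for all $L$ dummies. Scheidt and Muma (2026) study further greedy solvers with explicit dummies.

Generating a large random object on demand goes back at least to Goldreich et al. (2010). Biswas et al. (2020) skip over negative answers in random graphs, and Mussmann et al. (2017) sample maxima lazily. Dombry et al. (2016) simulate max-stable processes by discarding proposals that contradict earlier maxima. Our construction follows this line of thought for a pool of fixed size that is queried adaptively. It uses the union sampler of Karp et al. (1989), and a leave-one-out count in the spirit of Gärtner and Welzl (2001).

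Section 4.2 adapts several known tools:

- relaxation followed by rejection (Dyer, 2003);
- quantile rounding (Gopalan et al., 2011; Li and Shi, 2014);
- separation of large and small summands (Servedio, 2007);
- local tail comparisons (Devroye and Lugosi, 2008);
- Cramér's exponential tilting, and linearization of a self-normalizing denominator (Shao, 1997).

Almost linear algorithms are known for the related knapsack counting problem (Chen et al., 2026), and we claim no novelty for sampling under a single linear constraint. Our contribution is the exact sampling of whole adaptive paths, including the nonlinear standardization of the columns.

### Notation

Let $H=\{\mathbf x\in\mathbb R^n:\mathbf 1^\top\mathbf x=0\}$, with $n\ge3$, and let $\mathbf I_H$ be the orthogonal projector onto $H$. Norms are Euclidean and logarithms are natural. Throughout,
$$\lambda=\lceil\log(nL)\rceil .$$

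## 2 Preliminaries

The data $(\mathbf X,\mathbf y)$ are fixed and centered. The dummies $\mathbf d_1,\dots,\mathbf d_L$ are i.i.d. with a Borel law $\Psi$ on $H$. We give running times for four families.

- **(G)** $\Psi=\mathcal N(\mathbf 0,\mathbf I_H)$.
- **(S)** $\Psi$ is uniform on the unit sphere of $H$.
- **(I)** $\mathbf d=\mathbf I_H\boldsymbol\delta/\|\mathbf I_H\boldsymbol\delta\|$, where the $\delta_i$ are i.i.d. with a law $\mu$ of mean $0$ and variance $1$. We set $\mathbf d=\mathbf 0$ if the denominator vanishes.
- **(P)** $\mathbf d=\mathbf I_H\boldsymbol\delta$, where the $\delta_i$ are independent with arbitrary laws.

Up to a constant scale factor, (I) is the family in the universality theorem of Koka et al.

### 2.1 Greedy Selectors and Their Queries

A dummy is *waiting* until it is first selected, or *admitted*. A **greedy selector** produces outcomes $o_1,o_2,\dots$ as follows. The history $(o_1,\dots,o_{k-1})$ determines, measurably, whether to stop. If the selector continues, the history also determines a key $g_k:H\to\mathbb R$ and a baseline $t_k$.

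If some waiting dummy has key greater than $t_k$, the waiting dummy $\ell$ with the largest key is admitted, and $o_k=(\ell,\mathbf d_\ell)$. Ties go to the smallest index. Otherwise $o_k=\varnothing$. The selector stops after at most $K$ steps, and no later than the $T$th admission, where $K,T\ge1$.

The baseline represents the best move among the real predictors and the dummies already admitted. We call the sequence of outcomes the *trajectory*. It determines all selected indices, coefficients and residuals.

A **query** $(\ell,B)$ returns $\mathbf d_\ell$ if $\mathbf d_\ell\in B$, and returns "no" otherwise. For each level $t$ equal to the baseline or to a larger key value, let $B_k(t)$ be a set, determined by the history, such that every waiting dummy satisfies
$$\mathbf d_\ell\in B_k(t)\iff g_k(\mathbf d_\ell)>t. \tag{1}$$
One can always take $B_k(t)=\{g_k>t\}$.

Step $k$ can then be carried out by a **scan**. Start at $t=t_k$ and query the waiting dummies with $B_k(t)$ in index order. Whenever a vector is returned, raise $t$ to its key and call this event a *record*. The last record, if there is one, is admitted.

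We call score-based selectors, LARS and the Lasso **linear selectors**. Appendix A shows that for them one can take
$$B_k(t)=\{\mathbf x\in H:|\langle\mathbf x,\mathbf s\rangle|>a\},\qquad \mathbf s\in\operatorname{span}(\mathbf r_k,\mathbf u_k),\quad a\ge0. \tag{2}$$
Here $\mathbf r_k,\mathbf u_k\in H$ are known at the start of step $k$, and $g_k(\mathbf x)$ is computed in constant time from $\langle\mathbf x,\mathbf r_k\rangle$ and $\langle\mathbf x,\mathbf u_k\rangle$.

### 2.2 Cost Model

We count real arithmetic, elementary functions and uniform draws at unit cost. We do the same for the following one-dimensional operations:

- Gaussian and Beta tail probabilities and truncated draws;
- for a coordinate law and a union of boundedly many intervals, the mass of that set and a draw from the restricted law;
- for such a restricted law and a polynomial $f$ of degree at most two, the quantiles of $f$ and, if the intervals are bounded, the integrals of $f$, $f^2$ and $e^f$ and a draw from the law reweighted by $e^f$.

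For a fixed finitely supported coordinate law, the last two items involve only finite sums. *Dummy-related cost* excludes the selector's own work on real predictors and admitted columns, which is common to all implementations.

## 3 Sequential Sampling of Dormant Dummies

This section shows how to answer queries without drawing the dummies in advance. All proofs are collected in Appendix B.

### 3.1 The Role of Envelopes

An **envelope** of an event $B$ under a law $P$ consists of a known weight $w\ge0$ and a sampler that either fails or returns a point, such that
$$w\cdot\mathbb P(\text{the sampler returns a point of }A)=P(A\cap B)\qquad\text{for all measurable }A. \tag{3}$$
Necessarily $w\ge P(B)$, but $P(B)$ itself need not be known. Envelopes will take the place of rotational invariance. They obey the following standard rules.

**Lemma 1 (Envelope calculus).**

1. An envelope of $B$ gives one of the same weight for any measurable subset of $B$.
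2. Envelopes of $B_1,\dots,B_r$ give one for their union, and the weights add.
3. Envelopes of $B$ under $P$ and of $B'$ under $P'$ give one of $B\times B'$ under $P\otimes P'$, and the weights multiply.
4. An envelope of $\varphi^{-1}(B)$ under $P$ gives one of $B$ under $P\circ\varphi^{-1}$, of the same weight.
5. An envelope of $B$ under $P(\cdot\mid E)$ of weight $w$ gives one of $B\cap E$ under $P$ of weight $wP(E)$.
6. For a bounded function $F$ and $\theta\ge0$, a sampler for the law proportional to $e^{\theta F}P$ gives an envelope of $\{F>t\}$ of weight $\mathbb E_Pe^{\theta(F-t)}$.

### 3.2 Adaptive Ticket Sampling

Each dummy receives a uniform ticket $V$. Successive queries to that dummy are assigned consecutive intervals of the real line, with lengths equal to their weights. The dummy makes a proposal only for the query whose interval contains its ticket.

> **Algorithm 1: One dormant dummy**
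>
> Draw $V\sim\mathrm{Unif}(0,1)$. Set $W=0$ and $U=\varnothing$, and leave $\mathbf x$ undefined.
>
> On a query $B$ with an envelope of weight $w$:
>
> 1. If $\mathbf x$ is undefined and $W+w>1$, draw from $\Psi$ until a vector outside $U$ appears, and call it $\mathbf x$.
> 2. Otherwise, if $\mathbf x$ is undefined and $W<V\le W+w$, run the sampler once. If it returns a vector outside $U$, call it $\mathbf x$.
> 3. Set $W\leftarrow W+w$ and $U\leftarrow U\cup B$. Answer $\mathbf x$ if it is defined and lies in $B$. Otherwise answer "no".
>
> *Optional completion.* If $\mathbf x$ is undefined after the last query, draw it as in line 1.

The dummy is **dormant** while $V>W$, and **awake** afterwards. A rejected proposal is not repeated, and the selector is not told that it took place. This is what lets us avoid computing $\Psi(U)$.

**Theorem 1 (Distributional equivalence for every base law).** *Let $\Psi$ be any Borel law on $H$. Consider a procedure that makes a bounded number of queries, each query and its envelope being a measurable function of the previous answers. Answer the queries with $L$ independent copies of Algorithm 1. Then the answers and the $L$ completed vectors have the same joint law as the answers and the dummies under explicit sampling from $\Psi^{\otimes L}$.*

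*In particular, every greedy selector has the same trajectory law under both implementations.*

## 4 Finite Sample and Asymptotic Analysis

Theorem 1 saves work only if few dummies wake. We first bound their number in terms of the envelope weights, and then construct envelopes of small weight.

### 4.1 The Number of Dummies That Wake

**Lemma 2.** *Run the scans of a greedy selector with Algorithm 1. Suppose each query set $B$ has an envelope of weight at most $\kappa(\Psi(B)+\varepsilon)$. Let $N$ be the number of dummies that wake and $N_{\rm rec}$ the number of records. Then*
$$\mathbb EN_{\rm rec}\le KT(1+\log L),\qquad \mathbb EN\le\kappa\,(KT+\mathbb EN_{\rm rec}+KL\varepsilon).$$
*The expected total number of draws in lines 1 and 2 is at most $2\,\mathbb EN$. If almost surely no dummy ties with another waiting dummy at its admission, then $\mathbb EN_{\rm rec}\le K(1+\log L)$.*

These bounds involve neither $n$ nor $p$, although the query sets depend on the dummies admitted earlier.

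### 4.2 Envelopes for Independent Coordinates

In the next three lemmas, $Y_i=f_i(\delta_i)$ for independent $\delta_i$ and polynomials $f_i$ of degree at most two. Envelopes refer to the law of $\boldsymbol\delta$.

**Lemma 3 (Rounding).** *Let $Q=Y_1+\dots+Y_M$. For every $t$, the event $\{Q>t\}$ has an envelope of weight at most $e^2(\mathbb P(Q>t)+e^{-\lambda})$. It can be built and run in time polynomial in $M$ and $\lambda$.*

Lemma 3 suffices for (P). To obtain time nearly linear in $n$, we apply it only to the largest summands. Let $S=Y_1+\dots+Y_n$, with the summands ordered so that their standard deviations satisfy $\sigma_1\ge\dots\ge\sigma_n$. Assume that, for some $\Gamma\ge2$,
$$\text{each }Y_i\text{ lies almost surely in an interval of length }\Gamma\sigma_i, \tag{4}$$
and put $\nu=\lceil80\Gamma^2\lambda\rceil$.

**Lemma 4 (Moving the threshold).** *Under (4), for every $t$ and every integer $j\ge1$ with $j\nu\le n$,*
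$$\mathbb P\bigl(S>t-\sqrt j\,\sigma_{j\nu}\bigr)\le20\Gamma^2\,\mathbb P(S>t)+e^{-\lambda}.$$

**Lemma 5 (Long sums).** *Under (4), for every $t$, the event $\{S>t\}$ has an envelope of weight $O(\Gamma^2\lambda^{3/2})(\mathbb P(S>t)+e^{-\lambda})$. It can be built and run in time $n(\Gamma\lambda)^{O(1)}$.*

Under (I), the normalization turns a query set into a pair of cones in $\boldsymbol\delta$. We cover each cone, up to rare events, by a few threshold events for sums. Lemma 4 shows that the covering does not add too much probability.

**Lemma 6 (Standardized dummies).** *There are an absolute constant $q$ and constants $b_0,c,C>0$ depending only on $\mu$ with the following property. Suppose*
$$b\ge b_0,\qquad \mu(\{|x|>b\})\le\frac1{nL},\qquad b^4\lambda\le cn. \tag{5}$$
*Then, under (I), every set $B=\{|\langle\mathbf x,\mathbf s\rangle|>a\}$ with $\mathbf s\in H$ and $a\ge0$ has an envelope of weight at most $C(b\lambda)^q(\Psi(B)+1/L)$. It can be built and run in time $Cn(b\lambda)^q$.*

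### 4.3 Failure of the Gaussian Proxy for Growing Pools

One might hope to bypass Lemma 6 by replacing (I) with (S). Besides fixing $K,L,p$, Koka et al. justify this replacement under three assumptions: the basis directions tend to zero in supremum norm, there are no ties, and unselected dummies do not affect the path. These assumptions are insufficient when $L$ grows.

**Proposition 1.** *Let $\mu$ be uniform on $[-\sqrt3,\sqrt3]$, and let $L=L_n\to\infty$ with $\log L=o(n)$. For large $n$ there are unit vectors $\mathbf y,\mathbf x_1\in H$, with $\|\mathbf y\|_\infty\to0$, for which the following holds. With $p=K=1$, the probability that OMP or LARS selects $\mathbf x_1$ tends to $1$ under (I) and to $0$ under (S).*

In this example the only relevant basis direction is $\mathbf y$ and the dummy projections have continuous laws, so all three assumptions hold.

## 5 Variable Selection and FDR Control with Dormant Dummies

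### 5.1 Generic Dormant Dummy Forward Selection

It remains to carry out the scans without visiting the dormant dummies. The awake indices cut $\{1,\dots,L\}$ into at most $N+1$ *gaps*. The level of a scan changes only at an awake dummy. After each step, all members of a gap have therefore received the same queries, and they share $W$ and $U$. We store these once per gap, representing $U$ by its list of past levels.

> **Algorithm 2: Step $k$ of dormant dummy forward selection (DD–FS)**
>
> Set $t=t_k$ and move through the indices from left to right. Keep an envelope of $B_k(t)$, with weight $w$.
>
> 1. At an awake waiting dummy, apply Algorithm 1.
> 2. In a gap, use one geometric draw with success probability $\min\{1,w/(1-W)\}$ to locate the next dummy that wakes. Update $W$ and $U$ once for all members passed over. If the location is inside the gap, split the gap there and apply Algorithm 1 to that dummy, given $W<V\le W+w$.
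> 3. At a record, raise $t$ and rebuild the envelope.
>
> Admit the last record, if any.

If $w=0$, no dummy in the gap wakes. The values of the tickets are never needed.

### 5.2 Computational Complexity of DD–FS

**Theorem 2 (Exact selection at polylogarithmic cost in $L$).** *For every linear selector and every $(\mathbf X,\mathbf y)$, the trajectory of DD–FS has exactly the law of the explicitly augmented trajectory. Its expected dummy-related cost satisfies the following bounds, where $q$ is an absolute constant.*

**(a)** *Under (G) or (S), the time is $O(nK^2+K^2N_*)$ and the memory is $O(nK+KN_*)$, where*
$$\mathbb EN\le N_*:=\min\{L,\;K(T+1+\log L)\}.$$

**(b)** *Under (I) and condition (5), time and memory are at most $C_\mu\,nK^2T(b\lambda)^q$, where $C_\mu$ depends only on $\mu$.*

**(c)** *Under (P), time and memory are $O(K^2T(n\lambda)^q)$, with no moment assumption.*

**Remark 1 (Range of part (b)).** For large $n$, condition (5) covers the following cases, with $c'>0$ depending on $\mu$.

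- If $\mu$ is bounded, as for Rademacher or genotype-valued coordinates, then $b$ is constant and $L$ may be as large as $e^{c'n}$.
- If $\int e^{|x|^\alpha}d\mu<\infty$ for some $\alpha>0$, then one can take $b=O(\lambda^{1/\alpha})$. The cost is $nK^2T\operatorname{polylog}(nL)$ whenever $\log L\le c'n^{\alpha/(\alpha+4)}$.
- If all moments of $\mu$ are finite and $L\le n^{O(1)}$, then one can take $b=n^{o(1)}$. The cost is $n^{1+o(1)}K^2T$.

Writing out one admitted dummy takes $n$ operations, so the dependence on $n$ is nearly optimal.

**Example at biobank scale.** Take $n=5\times10^5$, $L=10^6$ and $K=50$, as in Koka et al., and let $T=10$. Their virtual dummy LARS stores $5\times10^7$ projections. Under (S), DD–FS wakes at most $1241$ dummies on average. It stores at most about $6.2\times10^4$ projections on average, and a table of levels of similar size. Raising $L$ to $10^{12}$ increases these bounds by less than $60\%$. Both methods also store an $n\times K$ basis and pay $O(np)$ per step for the real predictors.

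### 5.3 Terminating Random Experiments with Dormant Dummies

**Corollary 1.** *Fix any base law $\Psi$. Consider a T-Rex procedure that runs a bounded number of greedy experiments, with bounded pool sizes and path lengths, and bases all its decisions on $(\mathbf X,\mathbf y)$ and the trajectories. Its selected set has the same law with dormant dummies as with explicit dummies. In particular, its FDR and power are unchanged.*

This includes data-driven choices of $T$, $L$ and the voting threshold. Any FDR guarantee for the explicit procedure transfers under its original assumptions.

## 6 Conclusion

Exact simulation of dummy-augmented greedy selection requires neither rotational invariance nor work proportional to the number of dummies. It is enough to sample from the events on which a dummy would set a record. For Gaussian and spherical dummies, this reduces the dependence on $L$ from linear to logarithmic. For light-tailed standardized dummies, it gives an exact sampler where only explicit augmentation or an asymptotic substitute was available.

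The results are theoretical, and we report no simulations. The exponent $q$ is large and has not been optimized, so parts (b) and (c) of Theorem 2 are complexity statements rather than practical benchmarks. For heavy-tailed coordinates combined with normalization, Theorem 1 remains exact, but we do not prove a comparable cost bound.

## Appendix A. Compatibility of Variable Selectors

**Score-based selection.** Let $\mathbf r_k\in H$ be the current residual or centered score. The key is $g_k(\mathbf x)=|\langle\mathbf x,\mathbf r_k\rangle|$. The baseline is the largest key among the eligible real or previously admitted columns, or $0$ if there are none. Then (2) holds with $\mathbf s=\mathbf r_k$, $a=t$ and $\mathbf u_k=\mathbf 0$. This covers OMP, as well as generalized linear, Cox and robust selectors that rank by one score vector.

**LARS and the Lasso.** The first step is score-based, with $\mathbf r_1=\mathbf y$. In a later step the residual moves along $\mathbf r_k-\gamma\mathbf u_k$. The common absolute correlation of the active columns is then $C_k-\gamma A_k$, with $A_k>0$.

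Let $\gamma_0\le C_k/A_k$ be the first step length at which a real or previously admitted column enters, a Lasso coefficient is dropped, or the common correlation vanishes. Define the entry time
$$\gamma(\mathbf x)=\inf\{\gamma\ge0:|\langle\mathbf x,\mathbf r_k-\gamma\mathbf u_k\rangle|>C_k-\gamma A_k\},$$
and set $g_k(\mathbf x)=-\gamma(\mathbf x)$ and $t_k=-\gamma_0$.

Every waiting dummy satisfies $|\langle\mathbf d_\ell,\mathbf r_k\rangle|\le C_k$. This holds after the first step, and it persists because no step passes an entry time. The function
$$\gamma\mapsto|\langle\mathbf d_\ell,\mathbf r_k-\gamma\mathbf u_k\rangle|-(C_k-\gamma A_k)$$
is convex and nonpositive at $0$. On $[0,\infty)$ it is therefore positive exactly when $\gamma>\gamma(\mathbf d_\ell)$. For $t=-\gamma\in[-\gamma_0,0]$, this gives (1) and (2) with $\mathbf s=\mathbf r_k-\gamma\mathbf u_k$ and $a=C_k-\gamma A_k$.

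**Absence of ties under (G) and (S).** Suppose a waiting dummy $\ell$ ties with the dummy admitted at step $k$. Then $|\langle\mathbf d_\ell,\mathbf s\rangle|=a$, where $(\mathbf s,a)$ belongs to the winning level. That level exceeds the baseline, so $a>0$. Deleting dummy $\ell$ leaves the first $k$ outcomes unchanged, so $(\mathbf s,a)$ agrees with a function of the other dummies. Both laws give zero mass to affine hyperplanes of $H$. Such a tie therefore has probability zero.

**Other keys.** Theorem 1 and Lemma 2 also apply to keys based on several scores or on refitting each candidate. We do not construct efficient envelopes for those keys.

## Appendix B. Proofs

Besides the inequalities of Cantelli, Chernoff, Hoeffding and Paley–Zygmund, we use the Berry–Esseen theorem in the following form (Shevtsova, 2010). If $Z_i$ are independent and centered with total variance $\tau^2>0$, and $\Phi$ is the standard normal distribution function, then
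$$\sup_x\Bigl|\mathbb P\Bigl(\sum_iZ_i\le\tau x\Bigr)-\Phi(x)\Bigr|\le\tau^{-3}\sum_i\mathbb E|Z_i|^3 .$$

### Proof of Lemma 1

Each of the following samplers satisfies (3) by direct substitution.

1. Discard outputs outside the subset.
2. Choose $i$ with probability proportional to its weight, run sampler $i$, and discard outputs in $B_1\cup\dots\cup B_{i-1}$.
3. Run both samplers independently, and fail if either fails.
4. Apply $\varphi$ to the output.
5. Use the same sampler.
6. Draw from the tilted law, and keep the draw with probability $\mathbf 1\{F>t\}e^{-\theta(F-t)}$. ∎

### Proof of Theorem 1

Replace the explicit dummies by copies of Algorithm 1, one at a time. It suffices to show that replacing dummy $\ell$ preserves the joint law. Condition on all the randomness used by the other dummies, whichever implementation they have. The rest of the system is then a deterministic function of the answers of dummy $\ell$.

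Let $B_1,\dots,B_r$ be the queries that dummy $\ell$ would receive if it always answered "no", and let $w_1,\dots,w_r$ be their weights. These are now deterministic. Put $W_j=w_1+\dots+w_j$ and $U_j=B_1\cup\dots\cup B_j$. Let $J$ be the largest $j\in\{0,\dots,r\}$ with $W_j\le1$.

For $1\le j\le J$, the sampler of $B_j$ is run exactly when $W_{j-1}<V\le W_j$. This event has probability $w_j$, and on it all earlier answers were "no". By (3),
$$\mathbb P(\mathbf x\text{ becomes defined at query }j,\ \mathbf x\in A)=\Psi\bigl((A\cap B_j)\setminus U_{j-1}\bigr).$$
The sum over $j\le J$ is $\Psi(A\cap U_J)$.

The remaining event has probability $1-\Psi(U_J)$. If this is positive, then on that event $\mathbf x$ is drawn from $\Psi(\cdot\mid U_J^c)$, either at query $J+1$ or at completion. This contributes $\Psi(A\setminus U_J)$. Hence $\mathbf x\sim\Psi$.

When $\mathbf x$ becomes defined, it lies outside every set queried earlier. All answers, before and after that moment, are thus the correct answers for $\mathbf x$. So in both implementations the entire output is the same measurable function of a vector with law $\Psi$. ∎

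### Proof of Lemma 2

**Records.** By Theorem 1, we may count records with explicit dummies. Fix $k$, and fix a pattern specifying which index, if any, is admitted at each earlier step. Let $E$ be the event that this pattern occurs and step $k$ is performed.

At most $T-1$ indices have been admitted on $E$. They divide the waiting indices into at most $T$ blocks of consecutive integers. Permuting the vectors within a block changes no outcome before step $k$. This follows by induction on the steps, because all members of the block lie on the same side of each admitted index, so comparisons with the winner are resolved in the same way. Thus $E$ and $g_k$ are invariant under these permutations.

Given $E$, the keys within a block are therefore exchangeable. The $i$th member strictly exceeds its predecessors in the block with probability at most $1/i$. Summing over members, blocks and steps gives $\mathbb EN_{\rm rec}\le KT(1+\log L)$.

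If there are almost surely no ties, intersect $E$ with the event that no tie occurs before step $k$. The intersection is invariant under all permutations of the waiting dummies, so they may be treated as a single block.

**Waking and draws.** Let the *muted run* for $\ell$ be the run in which dummy $\ell$ always answers "no". It is the run of the selector on the pool without $\ell$. Let $B^\circ_{k,\ell}$ be the query to $\ell$ at step $k$ of this run, and let $W^\circ_\ell$ be the total weight of these queries. They are independent of the randomness of dummy $\ell$.

The actual run agrees with the muted run until $\ell$ wakes. So $\ell$ wakes exactly when its ticket is at most $W_\ell^\circ$, and
$$\mathbb EN=\sum_\ell\mathbb E\min\{1,W^\circ_\ell\}. \tag{6}$$

Line 2 makes at most one draw per awake dummy. Given the randomness of the other dummies, line 1 can be executed only if $W^\circ_\ell>1$. In the notation of the previous proof, it is then executed with probability $1-\Psi(U_J)$ and, if this is positive, takes $1/(1-\Psi(U_J))$ draws on average. Its expected number of draws is thus at most $\mathbf 1\{W^\circ_\ell>1\}$. By (6), the expected total is at most $2\,\mathbb EN$.

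**Total weight.** By Theorem 1, the law of the muted run may be computed with explicit dummies. Since $\mathbf d_\ell$ is independent of that run,
$$\sum_\ell\mathbb E\sum_k\Psi(B^\circ_{k,\ell})=\mathbb E\,\#\{(k,\ell):\mathbf d_\ell\in B^\circ_{k,\ell}\}.$$
Indices that are admitted in the full run contribute at most $KT$ pairs.

If $\ell$ is never admitted, deleting it changes no outcome. Each scan then reaches $\ell$ at the same level in the full and muted runs, so $\mathbf d_\ell\in B^\circ_{k,\ell}$ means that $\ell$ is a record at step $k$. The expectation above is therefore at most $KT+\mathbb EN_{\rm rec}$. There are at most $KL$ pairs $(k,\ell)$, so the weight bound and (6) finish the proof. ∎

### Proof of Lemma 3

Put $\alpha=1+1/M$, $\epsilon=e^{-\lambda}/(2M)$ and $J=\lceil\log_\alpha(1/\epsilon)\rceil=O(M(\lambda+\log M))$. For a random variable $Z$ with values in $(-\infty,\infty]$, define
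$$z_j=\min\{z\in(-\infty,\infty]:\mathbb P(Z>z)\le\alpha^{-j}\},\qquad 1\le j\le J,$$
and set $z_0=-\infty$ and $z_{J+1}=\infty$. Let $Z^\uparrow$ be the smallest $z_j$ that is at least $Z$. We claim that
$$\mathbb P(Z^\uparrow>t)\le\alpha\,\mathbb P(Z>t)+\epsilon\qquad(t\in\mathbb R). \tag{7}$$
Choose $j$ with $z_j\le t<z_{j+1}$. The left side equals $\mathbb P(Z>z_j)\le\alpha^{-j}$. If $j=J$, this is at most $\epsilon$. If $j<J$, then $\mathbb P(Z>t)>\alpha^{-j-1}$. This proves (7).

Define $\widehat Q_0=0$ and $\widehat Q_i=(\widehat Q_{i-1}+Y_i^\uparrow)^\uparrow$, rounding each variable to its own quantiles. Then $\widehat Q_M\ge Q$. A tail comparison that is valid for all $t$ survives the addition of an independent variable to both sides. Applying (7) a total of $2M$ times gives
$$\mathbb P(\widehat Q_M>t)\le\alpha^{2M}\bigl(\mathbb P(Q>t)+2M\epsilon\bigr)\le e^2\bigl(\mathbb P(Q>t)+e^{-\lambda}\bigr).$$

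Each rounded variable has at most $J+1$ values, so all their laws can be computed by $M$ finite convolutions. To sample conditionally on $\widehat Q_M>t$, first draw $\widehat Q_M$ from its conditional law. Next draw $(\widehat Q_{i-1},Y_i^\uparrow)$ given $\widehat Q_i$, for $i=M,\dots,1$. Finally draw each $\delta_i$ given $Y_i^\uparrow$.

This is an envelope of $\{\widehat Q_M>t\}$ whose weight is the probability of that event. Restrict it to $\{Q>t\}$ by Lemma 1. ∎

### Proof of Lemma 4

Put $h=\sqrt j\,\sigma_{j\nu}$. We may assume $h>0$. Split the first $j\nu$ summands into $\nu$ groups of size $j$, and let $(Y_i')$ be an independent copy of $(Y_i)$.

For one group, write $D=\sum(Y_i'-Y_i)$ and $\tau^2=\sum\sigma_i^2\ge h^2$. Then $\mathbb ED^2=2\tau^2$, and (4) gives
$$\mathbb ED^4\le3(2\tau^2)^2+2\Gamma^2\sum\sigma_i^4\le5\Gamma^2\tau^4 .$$
By Paley–Zygmund, $\mathbb P(D^2\ge\tau^2)\ge1/(5\Gamma^2)$. By symmetry, $\mathbb P(D\ge h)\ge1/(10\Gamma^2)$.

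Let $G$ count the groups with $D\ge h$. It is a sum of independent indicators with mean at least $\nu/(10\Gamma^2)\ge8\lambda$. Chernoff's bound gives $\mathbb P(G<\nu/(20\Gamma^2))\le e^{-\lambda}$.

Let $G'$ count the groups for which replacing that group alone by its copy makes the total sum exceed $t$. Then $\mathbb EG'=\nu\,\mathbb P(S>t)$. On $\{S>t-h\}$ we have $G'\ge G$. By Markov's inequality,
$$\mathbb P(S>t-h)\le\mathbb P\bigl(G'\ge\nu/(20\Gamma^2)\bigr)+e^{-\lambda}\le20\Gamma^2\,\mathbb P(S>t)+e^{-\lambda}.\qquad∎$$

### Proof of Lemma 5

By shifting $t$, assume that every $Y_i$ is centered. Put $j=\lceil250\Gamma\lambda^2\rceil^2$ and $M=j\nu$. If at most $M$ summands are nonzero, apply Lemma 3 to them and draw the other coordinates from their own laws. Otherwise set
$$Q=\sum_{i\le M}Y_i,\qquad R=\sum_{i>M}Y_i,\qquad \sigma^2=\operatorname{Var}R>0,\qquad h=\Gamma\sigma_M,\qquad\Delta=250\lambda^2h .$$
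Each summand of $R$ lies in an interval of length $h$, and $\Delta\le\sqrt j\,\sigma_{j\nu}$. Let $\Lambda(\theta)=\log\mathbb Ee^{\theta R}$. Define $z_0=-\infty$ and $z_u=\sigma\sqrt{2u}+hu$ for $u=1,\dots,\lambda$. In Steps 1 and 2, fix $u\ge1$ and write $x=\sqrt{2u}$.

**Step 1: envelopes for $R$.** Expanding the exponential gives $\Lambda(\theta)\le\sigma^2\theta^2/(2(1-\theta h))$ for $0\le\theta<1/h$. At $\theta=x/(\sigma+hx)$ this yields $\Lambda(\theta)-\theta z_u\le-u$. By part 6 of Lemma 1, $\{R>z_u\}$ has an envelope of weight at most $e^{-u}$. The tilted law is a product law, so one draw costs $O(n)$. For $u=0$, plain sampling gives weight $1$.

**Step 2: a lower bound.** We claim that
$$\mathbb P(R>z_u-\Delta)\ge\frac{e^{-u}}{100\sqrt\lambda}. \tag{8}$$
If $\sigma\le100\lambda^{3/2}h$, then $z_u+\sigma\le\Delta$. Cantelli's inequality gives $\mathbb P(R>-\sigma)\ge1/2$, which proves (8) in this case.

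Otherwise take $\theta=x/\sigma$, so that $\theta h\le1/(50\lambda)$. Tilting by any $\theta'\in[0,\theta]$ changes the law of each summand by a density between $e^{-\theta h}$ and $e^{\theta h}$. Since $\operatorname{Var}Y=\min_z\mathbb E(Y-z)^2$, it follows that
$$e^{-\theta h}\sigma^2\le\Lambda''(\theta')\le e^{\theta h}\sigma^2 .$$
The tilted mean $m=\Lambda'(\theta)$ therefore satisfies
$$m\ge\sigma x-x^2h\ge z_u-\Delta,\qquad \theta m-\Lambda(\theta)=\int_0^\theta\theta'\Lambda''(\theta')\,d\theta'\le ue^{\theta h}\le u+1 .$$

Under the tilted law $\mathbb P_\theta$, the standard deviation of $R$ lies in $[\sigma/2,2\sigma]$. The Berry–Esseen error is thus at most $2h/\sigma$, and
$$\mathbb P_\theta\bigl(m<R\le m+1/\theta\bigr)\ge\Phi\Bigl(\frac1{2x}\Bigr)-\frac12-\frac{4h}\sigma\ge\frac{0.12-0.04}{\sqrt\lambda}.$$
Undoing the tilt gives $\mathbb P(R>m)\ge0.08\,e^{-u-2}/\sqrt\lambda$, which proves (8).

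**Step 3: combination.** We have
$$\{S>t\}\subseteq\{R>z_\lambda\}\cup\bigcup_{u=0}^{\lambda-1}\{R>z_u,\ Q>t-z_{u+1}\}.$$
By Step 1 and Lemmas 1 and 3, $\{S>t\}$ has an envelope of weight at most
$$e^{-\lambda}+e^2\sum_{u=0}^{\lambda-1}e^{-u}\bigl(\mathbb P(Q>t-z_{u+1})+e^{-\lambda}\bigr).$$
By (8) and the independence of $Q$ and $R$,
$$e^{-u}\,\mathbb P(Q>t-z_{u+1})\le100e\sqrt\lambda\;\mathbb P(S>t-\Delta).$$
Lemma 4 bounds the last probability by $20\Gamma^2\mathbb P(S>t)+e^{-\lambda}$. This gives the stated weight.

Sorting the $\sigma_i$ and preparing the tilts cost $O(n\lambda)$. The $\lambda$ applications of Lemma 3 involve $M=(\Gamma\lambda)^{O(1)}$ summands. ∎

### Proof of Lemma 6

Write $\bar\delta=n^{-1}\sum_i\delta_i$ and $\varsigma=\|\mathbf I_H\boldsymbol\delta\|/\sqrt n$. Since $\mathbf s\in H$, the preimage of $B$ is the union of the cone
$$\mathcal C=\{\boldsymbol\delta:\langle\boldsymbol\delta,\mathbf s\rangle>a\sqrt n\,\varsigma\}$$
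and the corresponding cone for $-\mathbf s$. Each has probability at most $\Psi(B)$. By Lemma 1, it suffices to treat $\mathcal C$.

**Step 1: truncation.** The events $\{|\delta_i|>b\}$ can be sampled directly. Their union has an envelope of weight at most $1/L$, which runs in time $O(n)$.

Let $\mu_b$ be $\mu$ conditioned on $[-b,b]$, and let $P=\mu_b^{\otimes n}$. By parts 1, 2 and 5 of Lemma 1, it remains to find an envelope of $\mathcal C$ under $P$ of weight at most $C(b\lambda)^q(P(\mathcal C)+e^{-\lambda})$.

Choose $b_0\ge1$ so that, for all $b\ge b_0$, the mean $m_1$ and variance $v$ of $\mu_b$ satisfy $|m_1|\le1$ and $v\ge1/2$. Also require $(-b_0,b_0)$ to contain three support points of $\mu$, or both if there are only two.

We check that every $f(x)=\alpha_0+\alpha_1x+\alpha_2x^2$ satisfies (4) under $\mu_b$, with $\Gamma=C_\mu b^2\ge2$. For a two-point law, the range of $f$ is a fixed multiple of its standard deviation. With at least three support points, the variance under $\mu_{b_0}$ is a positive definite form in $(\alpha_1,\alpha_2)$. Hence
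$$\operatorname{Var}_{\mu_b}f\ge\mu([-b_0,b_0])\operatorname{Var}_{\mu_{b_0}}f\ge c_\mu(\alpha_1^2+\alpha_2^2),$$
while the range of $f$ on $[-b,b]$ is at most $3b^2(\alpha_1^2+\alpha_2^2)^{1/2}$.

Put $\omega=b^2\sqrt{2\lambda/n}$. Taking $c$ small in (5) ensures that $\omega\le1/16$ and $n\ge2\nu$.

**Step 2: localizing the mean and the norm.** Consider the four events on which $\bar\delta$ or $n^{-1}\sum_i\delta_i^2$ lies more than $\omega$ above or below its expectation. The summands lie in intervals of length at most $2b^2$. Hoeffding's lemma and a tilt of the sum with $\theta=\omega/b^4$ give each event an envelope of weight at most $e^{-\lambda}$.

Outside these events, $|\bar\delta-m_1|\le\omega$ and $|\varsigma^2-v|\le4\omega$. Hence $\varsigma\ge1/2$ and $|\varsigma-\sqrt v|\le4\omega$. So $(\bar\delta,\varsigma)$ lies in a fixed rectangle with sides at most $8\omega$, inside the half-plane $\varsigma\ge1/2$. Put
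$$\xi=\frac1{15\sqrt{\nu n}} .$$
Choose a grid in this rectangle such that every point of the rectangle is within $\xi$ of a grid point in both coordinates. The grid needs $O((1+\omega/\xi)^2)=O(b^4\lambda\nu)$ points.

**Step 3: one sum per grid point.** Fix a grid point $(\zeta_0,\rho)$. For $\zeta\in\{\zeta_0,\zeta_0+\xi\}$, define
$$f_i(x)=s_ix-\frac{a\,((x-\zeta)^2+\rho^2)}{2\rho\sqrt n},\qquad F=\sum_if_i(\delta_i).$$
Expanding the squares gives
$$F=\langle\boldsymbol\delta,\mathbf s\rangle-a\sqrt n\,\varsigma-\frac{a\sqrt n}{2\rho}\bigl[(\varsigma-\rho)^2+(\bar\delta-\zeta)^2\bigr]. \tag{9}$$
Thus $\{F>0\}\subseteq\mathcal C$. Conversely, suppose $\boldsymbol\delta\in\mathcal C$ and $(\bar\delta,\varsigma)$ is within $\xi$ of the grid point in both coordinates. The bracket in (9) is then at most $5\xi^2$, so
$$F>-\eta,\qquad\text{where }\ \eta:=\frac{5a\sqrt n\,\xi^2}{2\rho}=\frac{a\xi}{6\rho\sqrt\nu}.$$

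We now choose between the two values of $\zeta$. The two versions of $f_i$ differ by $a\xi x/(\rho\sqrt n)$ plus a constant. By the triangle inequality and $v\ge1/2$, at least one of them has standard deviation at least
$$g:=\frac{a\xi}{3\rho\sqrt n}.$$
For one value of $\zeta$, therefore, at least $n/2$ summands have standard deviation at least $g$. Use that value.

Let $j=\lfloor n/(2\nu)\rfloor\ge n/(4\nu)$. After sorting, $\sigma_{j\nu}\ge g$, and so $\sqrt j\,\sigma_{j\nu}\ge\eta$. Lemma 4 gives
$$P(F>-\eta)\le20\Gamma^2P(F>0)+e^{-\lambda}\le20\Gamma^2P(\mathcal C)+e^{-\lambda}.$$
By Lemma 5, $\{F>-\eta\}$ has an envelope of weight $O(\Gamma^4\lambda^{3/2})(P(\mathcal C)+e^{-\lambda})$.

**Step 4: combination.** The events $\{F>-\eta\}$, one for each grid point, together with the four events of Step 2, cover $\mathcal C$. Take their union and restrict it to $\mathcal C$.

Since $\Gamma=O_\mu(b^2)$ and $\nu=O_\mu(b^4\lambda)$, there are $O_\mu(b^8\lambda^2)$ events. The total weight is $O_\mu(b^{16}\lambda^{7/2})(P(\mathcal C)+e^{-\lambda})$. Each event costs $n(\Gamma\lambda)^{O(1)}$ to prepare or sample, and $O(n)$ to test. This proves both bounds. ∎

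### Proof of Proposition 1

Put $j=\lceil\sqrt{\log L}\,\rceil$, so that $j\to\infty$, $j=o(\log L)$ and $j=o(n)$. Let $\mathbf y$ have $j$ entries equal to $(2j)^{-1/2}$, another $j$ equal to $-(2j)^{-1/2}$, and all others zero. Choose a unit vector $\mathbf x_1\in H$ with $\langle\mathbf x_1,\mathbf y\rangle=5\sqrt{j/n}$.

Under (I), we always have $|\langle\boldsymbol\delta,\mathbf y\rangle|\le\sqrt{6j}$. By Hoeffding's inequality, the probability that $\|\mathbf I_H\boldsymbol\delta\|<\sqrt n/2$ is exponentially small in $n$. Since $\log L=o(n)$, with probability tending to one every dummy has absolute correlation at most $2\sqrt{6j/n}<5\sqrt{j/n}$.

Under (S), write $\mathbf d_\ell=\mathbf g_\ell/\|\mathbf g_\ell\|$ with $\mathbf g_\ell\sim\mathcal N(\mathbf 0,\mathbf I_H)$. With probability tending to one, all $\|\mathbf g_\ell\|\le2\sqrt n$ and $\max_\ell\langle\mathbf g_\ell,\mathbf y\rangle\ge\sqrt{\log L}$. Some dummy then has correlation at least $\frac12\sqrt{(\log L)/n}$, which exceeds $5\sqrt{j/n}$ for large $n$. ∎

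### Proof of Theorem 2

**Exactness and bookkeeping.** At any moment, the run so far depends on the ticket of a dormant dummy only through the event $V>W$. Given the run so far, the dormant tickets are therefore independent and uniform on their intervals $(W,1)$. A query of weight $w$ wakes such a dummy with probability $\min\{1,w/(1-W)\}$.

The geometric draws in Algorithm 2 thus implement Algorithm 1 exactly, and Theorem 1 gives equality in law. Each step passes over $O(N+1)$ gaps, and each split copies at most $K$ levels. Bookkeeping costs $O(K(N+1))$ time and memory.

**Parts (b) and (c).** In case (b), use the envelopes of Lemma 6. In case (c), we have $\langle\mathbf d,\mathbf s\rangle=\sum_is_i\delta_i$, and we apply Lemma 3 with $M=n$ to each sign. Lemma 2 then applies with $\varepsilon=1/L$. Here $\kappa=C(b\lambda)^q$ in case (b) and $\kappa=2e^2$ in case (c). Hence
$$\mathbb EN_{\rm rec}=O(KT\lambda),\qquad\mathbb EN=O(\kappa KT\lambda).$$

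Let $\tau\ge n$ bound the time to build or run an envelope. At most $K+N_{\rm rec}$ envelopes are built. A draw and its test against $U$ cost $O(\tau+nK)$. A stored vector costs $O(n)$ per step. By Lemma 2, the expected time, and hence also the expected memory, is
$$O\bigl(\kappa KT\lambda(\tau+nK)\bigr).$$
Substituting the bounds on $\kappa$ and $\tau$, and enlarging $q$, proves (b) and (c).

**Part (a).** The probability of a set (2) is a Gaussian or Beta tail. Conditional sampling therefore gives an envelope of weight exactly $\Psi(B)$. By Appendix A there are almost surely no ties. Lemma 2 with $\kappa=1$ and $\varepsilon=0$, together with $N\le L$, gives $\mathbb EN\le N_*$.

To avoid paying $n$ per draw, we store the drawn vectors as the virtual dummies of Koka et al. Let $\mathcal V_k=\operatorname{span}(\mathbf r_i,\mathbf u_i:i\le k)$, which has dimension at most $2K$. Given the projection $\mathbf v$ of a $\Psi$-distributed vector onto $\mathcal V_k$, the remaining component lies in $H\cap\mathcal V_k^\perp$. Under (G) it is standard Gaussian there. Under (S) it is uniform on the sphere of radius $(1-\|\mathbf v\|^2)^{1/2}$.

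We maintain the following invariant. Given the history, the waking events and all projections generated so far, the remaining components of the drawn but unadmitted vectors are independent and have these laws. Each operation preserves the invariant:

- A new draw comes from $\Psi$ or from $\Psi(\cdot\mid B)$, and membership in $B$ depends only on the projection onto $\mathcal V_k$.
- All tests and keys depend only on the projections.
- Completing an admitted vector does not affect the others, by independence.
- A new basis direction is determined by the history. Revealing the coordinate along it leaves a Gaussian, or a uniform spherical, component in the smaller complement.

The new coordinate is standard normal under (G). Under (S), with a complement of dimension $r\ge2$, it is the current radius times a random sign times the square root of a $\mathrm{Beta}(\frac12,\frac{r-1}2)$ variable. For $r=1$ it is the radius times a random sign. This is the stick-breaking step of Koka et al.

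To draw the projection from $\Psi(\cdot\mid B)$, first draw the truncated coordinate along $\mathbf s$. Then draw the other coordinates in $\mathcal V_k$ as above, and pass to the stored basis by one reflection. This costs $O(K)$, and the test against $U$ costs $O(K^2)$. Each stored vector costs $O(K)$ memory and $O(K)$ time per step.

Finally, maintaining the basis and completing the admitted vectors cost $O(nK^2)$ time and $O(nK)$ memory. Adding these costs and applying Lemma 2 proves (a). ∎

### Proof of Corollary 1

Condition on $(\mathbf X,\mathbf y)$, and regard all pools that the procedure might use as one finite pool. The procedure makes a bounded number of adaptive queries to this pool, and its output is a function of the answers. Theorem 1 gives equality of the conditional laws of the selected set. Averaging over $(\mathbf X,\mathbf y)$ gives equality of FDR and power. ∎
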